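\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\title{Conditional Sparse $\ell_p$-norm Regression With\\
Approximation Factor $\tilde O(n^{0.284k})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em conditional sparse linear regression} one looks for (i) a $k$-DNF
condition on $n$ Boolean attributes that holds with probability roughly $\mu$ or
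more, and (ii) a sparse linear rule with small $\ell_p$ loss under that
condition. Hainline, Juba, Le and Woodruff solved this task in polynomial time
with an $\tilde O(n^{k/2})$-approximation to the loss. The later red-blue set
cover algorithm of Chlamt\'a\v{c}, Makarychev and Vakilian lowers the factor to
$\tilde O(n^{k/3})$. We obtain $\tilde O(n^{0.284k})$. The output is still a
$k$-DNF of nearly optimal probability, and no distributional assumption is added.
The same factor holds for reference class regression. Both results follow from a
deterministic $\tilde O(N^{0.284})$-approximation for weighted partial red-blue
set cover with $N$ sets of arbitrary sizes.
\end{abstract}

\section{Introduction}
A linear model that fits a whole population badly may fit one group of patients
or customers very well. To use such a model, we need a rule that says who belongs
to the group. \citet{juba17} formalized this as follows. An example consists of
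Boolean attributes $\vec X$, real attributes $\vec Y$ and a target $Z$. We seek a
$k$-DNF $c$, that is, an OR of terms that are each an AND of at most $k$
literals, and a sparse vector $\vec a$. The event $c(\vec X)$ should be
reasonably likely, and $\langle\vec a,\vec Y\rangle$ should be close to $Z$ when
it occurs.

\citet{hjlw19} gave an algorithm for the $\ell_p$ loss that essentially preserves
the probability of the best condition. Its drawback is that the loss may grow by
a factor $\tilde O(n^{k/2})$. This factor arises when the terms are chosen for a
fixed predictor, which is a red-blue set cover problem with $N=O(n^k)$ sets. The
best published approximation that we know of for that problem is
$\tilde O(N^{1/3})$ \citep{cmv23}. It gives the factor $\tilde O(n^{k/3})$ for
regression.

In this work we improve on these bounds:
\begin{enumerate}
\item Theorem~\ref{main} solves conditional $O(1)$-sparse $\ell_p$ regression
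with factor $\tilde O(n^{0.284k})$. It returns a $k$-DNF of probability
$(1-\eta)\mu$ whenever a good one of probability $\mu$ exists.
\item Theorem~\ref{cover} gives the underlying $\tilde O(N^{0.284})$-approximation
for weighted partial red-blue set cover.
\end{enumerate}
We also treat {\em reference class regression}, in which the condition must hold
at a given query point. Hainline et al.\ obtained the factor $O(n^k)$ there and
asked whether it can be brought in line with the factor for conditional
regression. Theorem~\ref{refclass} gives $\tilde O(n^{0.284k})$. We do not reach
the exponent $1/4$, which is the conditional lower bound known for the covering
problem. Our running times are polynomials of very large degree.

The covering algorithm searches a tree of constant height, in which a red point
paid for at a node is free for every term below it. The work lies in showing that
a good part of any unknown solution can be arranged cheaply in this tree. We
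divide the solution in two ways. The first uses overlapping sets of terms that
are chosen to suit the solution. The second uses partitions of all the terms,
which the algorithm can inspect before it decides what to pay for. One parameter,
the cost of paying for the remaining red points term by term, hurts the first
method and helps the second. It cancels in a weighted average of the two
guarantees, which leaves the exponent $19/67<0.284$.

\subsection{Relationship to other work}
Red-blue set cover is due to \citet{cdkm00}. \citet{peleg07} gave an
$\tilde O(\sqrt N)$-approximation, and \citet{zmj17} adapted it to the search for
$k$-DNF conditions. Besides their $\tilde O(N^{1/3})$ algorithm, \citet{cmv23}
show that the Hypergraph Dense-vs-Random conjecture rules out exponents below
$1/4$. \citet{abs10} had earlier approached the exponent $1/3$ for agnostic
learning of disjunctions, with hypotheses that are not disjunctions.

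Another line of work removes the sparsity requirement from conditional regression
\citep{cjllr20,jl21}. It needs assumptions on covariances or higher moments, so
its guarantees are incomparable to ours. When the best condition has only $g$
terms, Hainline et al.\ also obtain a factor $\tilde O(g)$, which remains
preferable for small $g$.

Several of our ingredients have earlier sources. \citet{cmv23} pay for frequent
red points in advance and then pass to the sets containing one red point. Our two
ways of generating sets are versions of the ``backbone'' and ``hair'' steps of the
log-density method \citep{bccfv10,cdm17}. The repeated removal of an extremal set
in Lemma~\ref{levels} resembles the density-restoring partitions of
\citet{gpw17}. The two tools in Section~\ref{tools} are standard. Our contribution
is the construction and analysis in Section~\ref{coversec}.

\section{Preliminaries}
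We define the tasks and then prove two auxiliary lemmas. The parameters $k$, $s$
and $p\geq1$ are constants, and logarithms have base $2$. The notation $\tilde O$
hides a fixed power of the logarithm of the number of terms and examples.

\subsection{The conditional regression and covering tasks}

\begin{definition}[Conditional sparse $\ell_p$-norm regression]\label{regdef}
We are given $\epsilon,b>0$, $\mu,\eta,\delta\in(0,1)$ and i.i.d.\ examples
$(\vec X,\vec Y,Z)\in\{0,1\}^n\times\bbR^d\times[-b,b]$ with $\|\vec Y\|_2\leq b$.
Write $W_{\vec a}=|\langle\vec a,\vec Y\rangle-Z|^p$. It is promised that some
$k$-DNF $c^*$ and some $s$-sparse $\vec a^*$ with $\|\vec a^*\|_2\leq b$ satisfy
$\Pr[c^*]\geq\mu$ and $\bbE[W_{\vec a^*}\mid c^*]\leq\epsilon^p$. An algorithm has
{\em approximation factor} $\alpha$ if, with probability $1-\delta$, it returns a
$k$-DNF $c$ and an $s$-sparse $\vec a$ with $\|\vec a\|_2\leq b$,
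\[
\Pr[c]\geq(1-\eta)\mu\qquad\text{and}\qquad
\bbE[W_{\vec a}\mid c]\leq\alpha\epsilon^p .
\]
\end{definition}

Thus $\alpha$ refers to the $p$th power of the error. The $\ell_p$ norm itself
grows by at most $\alpha^{1/p}$.

\begin{definition}[Weighted partial red-blue cover]
We are given a set $J$ of $N$ {\em terms}, each of which covers some red points
and some blue points. Red points have nonnegative weights. We are also given $M$
and $t>0$, with the promise that some $S^*\subseteq J$ covers at least $M$ blue
points and covers red points of total weight at most $t$. An {\em $A$-approximation}
is a subset of $J$ that covers at least $M$ blue points and red weight at most
$At$.
\end{definition}

Ordinary red-blue set cover is the case of unit weights in which $M$ is the number
of blue points. There one can try every value of $t$.

\subsection{Reference class regression}

\begin{definition}[Reference class sparse $\ell_p$-norm regression]
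We are given $b,\mu,\eta,\delta$ and examples as in Definition~\ref{regdef}, a
query point $\vec x^*\in\{0,1\}^n$, and $\epsilon_0>0$. Let $\epsilon^*$ be the
least $\epsilon$ for which the promise of that definition holds with
$c^*(\vec x^*)=1$. The output must meet the requirements of that definition for
$\epsilon=\max\{\epsilon^*,\epsilon_0\}$, and must also satisfy $c(\vec x^*)=1$.
\end{definition}

\subsection{Regular subsets and tree search}\label{tools}
Let $m\geq4$, $\ell=(1+2\log m)^8$ and $L=32\ell$. Suppose a set $E$ comes with
several partitions. A subset is {\em regular} if, for each of the partitions, its
nonempty intersections with the classes have sizes within a factor $L$ of one
another. The next lemma is of the kind studied by \citet{anstv07}.

\begin{lemma}[Regular subsets]\label{regular}
Let $1\leq|E|\leq m^2$, and let at most eight partitions of $E$ be given. In
deterministic polynomial time we can find a regular subset of size at least
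$|E|/L$, and also a partition of $E$ into $O(L\log m)$ regular subsets.
\end{lemma}
\begin{proof}
Label each element by the vector whose $i$th entry is the integer part of the
logarithm of the size of its class in the $i$th partition. Keep the elements with
the most common label $(d_i)$. There are at least $|E|/\ell$ of them, and they
meet at most $|E|2^{-d_i}$ classes of the $i$th partition. As long as some class
of some partition $i$ has a positive number of surviving elements that is less
than $2^{d_i}/(16\ell)$, delete those elements. At most $|E|/(2\ell)$ elements are
deleted in all. The nonempty classes of partition $i$ now have between
$2^{d_i}/(16\ell)$ and $2^{d_i+1}$ survivors, which proves the first claim. For
the second, remove the subset just found and repeat.
\end{proof}

The second tool is the recursive greedy method \citep{ccc99,cp05}. A nonempty
subtree always contains the root, and its cost is the sum of its node costs.

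\begin{lemma}[Tree search]\label{greedy}
Consider a rooted tree of constant height $h$ with positive integer node costs,
in which each leaf covers a set of points. Given an integer $q$, in time
polynomial in $q$ and the input size we can find a subtree of cost at most $2^hq$
that covers at least $1/(h+1)$ times as many points as any subtree of cost at most
$q$.
\end{lemma}
\begin{proof}
We use induction on $h$, the case $h=0$ being trivial. Let $q'$ be $q$ minus the
cost of the root. We may assume $q'\geq1$. For every child of the root and every
budget $1\leq q''\leq q'$, make a recursive call on the points not yet covered.
Accept the result with the most new points per unit of $q''$. Repeat until the
accepted budgets sum to at least $q'$. Their sum is then at most $2q'$, which
gives the cost bound.

Let $F$ be the final coverage and $F^*$ the optimum. At every step, at least
$F^*-F$ points of the optimum are uncovered. One of its branches therefore covers
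at least $(F^*-F)/q'$ new points per unit cost, and by induction the accepted call
achieves $1/h$ of this rate. Hence $F\geq(F^*-F)/h$.
\end{proof}

\section{The algorithms for conditional and reference class regression}

Like Hainline et al., we run through a list of candidate predictors and search for
a condition for each. Since the predictors are sparse and bounded, a grid suffices.
Let $\cL$ consist of the $s$-sparse vectors of norm at most $b$ whose coordinates
are multiples of $\epsilon/(b\sqrt s)$, so that
$|\cL|\leq(d(2b^2\sqrt s/\epsilon+1))^s$. Let $N=\Theta(n^k)$ be the number of
terms of at most $k$ literals. Put $\epsilon'=(2\epsilon)^p$ and $B=(b^2+b)^p$, and
note that $W_{\vec a}\leq B$ for $\vec a\in\cL$. Finally, let $A\geq N^{0.284}$ be
the factor in Theorem~\ref{cover} below.

\begin{alg}[Sparse regression by covering]\label{regalg}
Draw $m$ examples. For each $\vec a\in\cL$ and each integer $M$ with
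$(1-\eta/2)\mu m\leq M\leq m$, do the following.
\begin{enumerate}
\item For each example create a blue point and a red point of weight $W_{\vec a}$.
Both are covered by the terms that the example satisfies.
\item Run the algorithm of Theorem~\ref{cover} with $M$ and $t=4\epsilon'M$.
\item If the resulting terms cover at least $M$ blue points and red weight at most
$At$, return their disjunction together with $\vec a$.
\end{enumerate}
\end{alg}

\begin{theorem}[Conditional sparse $\ell_p$-norm regression]\label{main}
With
\[
m=\Theta\left(\frac{n^k+\log\frac1\delta}{\mu\eta^2}
+\frac{B}{\mu\epsilon^p}\Big(n^{0.716k}+\log|\cL|+\log\frac1\delta\Big)\right)
\]
examples, Algorithm~\ref{regalg} runs in polynomial time and solves conditional
$s$-sparse $\ell_p$-norm regression with
$\alpha=n^{0.284k}(\log m)^{O(1)}$.
\end{theorem}

The proof rests on the following theorem, which we prove in
Section~\ref{coversec}.

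\begin{theorem}[Red-blue cover]\label{cover}
There is a deterministic polynomial-time
$N^{0.284}(\log m)^{O(1)}$-approximation algorithm for weighted partial red-blue
cover, where $m\geq4$ bounds the numbers of terms, red points and blue points.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
Round the coordinates of $\vec a^*$ towards zero to obtain $\vec a^\circ\in\cL$
with $\|\vec a^\circ-\vec a^*\|_2\leq\epsilon/b$. Minkowski's inequality gives
$\bbE[W_{\vec a^\circ}\mid c^*]\leq\epsilon'$. Let $M(c)$ be the number of examples
satisfying $c$, and let $w_{\vec a}(c)$ be the sum of $W_{\vec a}$ over them. There
are at most $2^N$ conditions. By multiplicative Chernoff bounds and a union bound,
the following hold together with probability $1-\delta$.
\begin{enumerate}
\item[(i)] $M(c^*)\geq(1-\eta/2)m\Pr[c^*]$ and
$w_{\vec a^\circ}(c^*)\leq2\epsilon'm\Pr[c^*]$.
\item[(ii)] $M(c)\leq(1+\eta/2)m\max\{\Pr[c],\mu/4\}$ for every $c$.
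\item[(iii)] $w_{\vec a}(c)\geq m\bbE[W_{\vec a}c]/2$ for every $c$ and
$\vec a\in\cL$ with $\bbE[W_{\vec a}c]\geq N^{0.284}\epsilon'\mu$.
\end{enumerate}
In (iii), each pair fails with probability at most
$\exp(-N^{0.284}\epsilon'\mu m/(8B))$.

By (i), the covering promise holds for $\vec a^\circ$ and $M=M(c^*)$, so the
algorithm returns some pair. Let $(c,\vec a)$ be any pair that passes the test in
step~3. Then $M(c)\geq M\geq\mu m/2$, so (ii) gives
\[
m\Pr[c]\geq M/(1+\eta/2)\geq(1-\eta)\mu m .
\]
By (iii), $m\bbE[W_{\vec a}c]\leq\max\{2At,A\epsilon'\mu m\}\leq8A\epsilon'M$.
Dividing, we get $\bbE[W_{\vec a}\mid c]\leq12A\epsilon'$.
\end{proof}

A query point can be accommodated with one extra term.

\begin{theorem}[Reference class regression]\label{refclass}
Reference class $s$-sparse $\ell_p$-norm regression can be solved in polynomial
time with $\alpha=\tilde O(n^{0.284k})$.
\end{theorem}
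\begin{proof}
In step~3, require also that some term satisfied by $\vec x^*$ has red weight at
most $t$, and add that term to the output. For $\vec a^\circ$ and $M=M(c^*)$, any
term of $c^*$ satisfied by $\vec x^*$ qualifies. The preceding proof then applies
with $A+1$ in place of $A$. Its bounds on a returned pair use only (ii) and (iii),
so they hold even if the promise is false. We may therefore try
$\epsilon=\epsilon_0,2\epsilon_0,\ldots$, up to the first value exceeding $b^2+b$,
dividing $\delta$ among the trials. The first output occurs at some
$\epsilon\leq2\max\{\epsilon^*,\epsilon_0\}$.
\end{proof}

\section{The covering algorithm}\label{coversec}

This section is purely combinatorial, and it reuses letters from the regression
problem.

We first remove the weights. Delete the terms of red weight more than $t$, and the
red points that no remaining term covers. Replace a red point of weight $w$ by
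$\lceil wm/t\rceil\leq m$ copies. Then $S^*$ covers at most $2m$ copies, and a set
of terms that covers $q$ copies has weight at most $qt/m$. After replacing $m$ by
$m^2$, we may thus assume unit weights and $1\leq t\leq m$.

Let $G$ be the bipartite graph joining terms to the red points they cover. For a
set of edges $H\subseteq G$, let $\Gamma(H)$ be its set of red endpoints, and let
$H|U$ be the set of its edges at terms of $U$. For $S\subseteq J$ put
$\Gamma(S)=\Gamma(G|S)$.

Fix a small absolute constant $\xi>0$, to be chosen at the end. Put
$n_0=\lceil5/\xi\rceil$ and $D=5(n_0+1)^3$. We write $a\lesssim a'$ if
$a\leq a'(\log m)^{C}$ with $C$ depending only on $\xi$, and $a\approx a'$ if this
holds in both directions.

\subsection{Frames and the search tree}

A {\em frame} is a tuple $(U_0,\ldots,U_l;\Pi)$, where $0\leq l\leq2$,
$J\supseteq U_0\supseteq\cdots\supseteq U_l$, and $\Pi$ is a partition of $J$. Its
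{\em cells} are the nonempty intersections of $U_l$ with classes of $\Pi$.

The {\em pieces} of a frame are defined recursively. The only piece of order $-1$
is $G$. For $0\leq i\leq l$ and each piece $H$ of order $i-1$, split $H|U_i$ into
regular subsets by Lemma~\ref{regular}. These subsets are the pieces of order $i$.
Regularity refers to three partitions of the edges: by term, by red point, and by
the pair (cell, red point). When $i<l$, all of $U_i$ counts as one cell for this
purpose. Consequently, the pieces of order $i<l$ are those of the frame
$(U_0,\ldots,U_i;\{J\})$.

A frame has $\lesssim1$ pieces. Let $r(H)$ be the least nonzero degree of a term in
a piece $H$, so that every term has degree at most $Lr(H)$. The nonzero degrees of
red points are within a factor $L$ of their average. So for every red point $z$,
\begin{equation}\label{degree}
\deg_H(z)\lesssim\frac{r(H)|U_i|}{|\Gamma(H)|},\qquad
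\deg_{H|C}(z)\lesssim\frac{r(H)|C|}{|\Gamma(H|C)|}.
\end{equation}
The first bound holds for pieces of order $i$. The second holds for pieces of order
$l$ and cells $C$ with $H|C\neq\emptyset$.

Identify the red points with distinct residues modulo a prime $P\in[2m,4m]$. Let
$\cX$ consist of the sets $\{z:(az+a'\bmod P)<q\}$ for $0\leq a,a',q<P$. For fixed
$q$ and uniformly random $a,a'$, such a set contains the red points pairwise
independently, each with probability $q/P$.

We now generate families $\cP_0\subseteq\cP_1\subseteq\cdots\subseteq\cP_D$ of
partitions of $J$. Let $\cU_d$ be the family of all classes of members of $\cP_d$.
A frame {\em has depth $d$} if its sets $U_i$ lie in $\cU_d$ and its partition lies
in $\cP_d$. The only member of $\cP_0$ is $\{J\}$. To get $\cP_{d+1}$ from $\cP_d$,
add the following partitions for every frame of depth $d$.
\begin{description}
\item[Tests.] Take pieces $H,H'$, a set $V$ that is a cell or $J$, and an integer
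$1\leq\phi\leq m$. Let $W$ be the set of terms having at least $\phi$ edges of $H$
into $\Gamma(H'|V)$. Add the partition into $W$ and $J\setminus W$.
\item[Refinements.] Take a piece $H$ of order $l$ and $X\in\cX$. Give a term $j$ the
label $z$ if $(j,z)$ is its only edge of $H$ into $X$. Give all other terms a blank
label. Add the partition obtained by splitting the classes of $\Pi$ by label.
\end{description}

For each frame of depth $D$, each order $0\leq i\leq l$, each $V$ that is a cell or
$J$, and each integer $0\leq q\leq m$, form the set
\[
\bigcup\big\{\Gamma(H|V):H\text{ is a piece of order }i,\ |\Gamma(H|V)|\leq q\big\}.
\]
It has $\lesssim q$ elements. Let $\cK$ be the family of all these sets. It contains
$\emptyset$.

The internal nodes of the {\em search tree} $\cT$ are the sequences
$(K_1,\ldots,K_h)$ from $\cK$ with $0\leq h\leq4$, ordered by extension. Such a node
costs $|K_h|$, and the root costs $0$. Each sequence of length four has one leaf for
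every $j\in J$, of cost $|\Gamma(\{j\})\setminus(K_1\cup\cdots\cup K_4)|$. The cost
of a subtree is thus an upper bound on the number of red points covered by the terms
at its leaves. Since $D$ is constant, $\cT$ can be built in polynomial time.

\begin{proposition}\label{structure}
If $S\subseteq J$ is nonempty and $|\Gamma(S)|\leq t$, then $\cT$ has a subtree of
cost $\lesssim N^{0.284}t$ whose leaves include $\gtrsim|S|$ distinct terms of $S$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{cover}]
The algorithm adds terms in rounds. Suppose $M'>0$ more blue points are needed. Then
$S^*$ covers at least $M'$ uncovered blue points. Assign each of them to one term of
$S^*$ that covers it, and group the terms dyadically by the number of points
assigned. This gives a set $S\subseteq S^*$ in which every term has
$\gtrsim M'/|S|$ points of its own. By Proposition~\ref{structure}, some subtree of
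cost $\lesssim N^{0.284}t$ covers $\gtrsim M'$ new blue points. We may assume that it
has at most $N$ leaves, and hence at most $6N$ nodes.

Replace each node cost $q$ by $Nq+1$, and apply Lemma~\ref{greedy} with budget
$N^{1.284}t(\log m)^{O(1)}$. It finds terms that cover $\gtrsim M'$ new blue points
and $\lesssim N^{0.284}t$ red points. After $\lesssim1$ such rounds, $M$ blue points
are covered.
\end{proof}

The rest of the section proves Proposition~\ref{structure}. The choices made from
here on may depend on $S$, since they belong only to the analysis.

\subsection{Dividing the unknown solution}

Put $g=|S|$. We maintain a set $S'\subseteq S$ of {\em surviving} terms, initially
$S$. A {\em restriction} replaces $S'$ by a subset of size $\gtrsim|S'|$. We make a
bounded number of restrictions, so $|S'|\gtrsim g$ throughout.

For logarithmic quantities, $a\preceq a'$ means
\[
a\leq a'+C_1\xi\log N+C_2\log\log m,
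\]
where $C_1$ is absolute and $C_2$ depends only on $\xi$. We write $a\doteq a'$ if
this holds in both directions. Set
\[
\beta_0=\tfrac{19}{67},\qquad\beta_1=0.435,\qquad\beta_2=\beta_3=0.52,
\qquad\sigma_i=1/\beta_i\in(1,4).
\]

We will construct three successively finer partitions of $S'$, called {\em levels}
$0,1,2$. Their classes are called {\em groups}. Each group $Q$ has a {\em host} $U$
with $Q\subseteq U\subseteq J$, and $U$ lies inside the host of the parent group.
Level $i$ has {\em parameters} $(u_i,v_i)$ if it has at most $2^{u_i}$ groups and all
its hosts have size at most $N2^{-v_i}$. Level $-1$ is the single group $S'$, with
host $J$ and parameters $(0,0)$.

Level $i$ is {\em $(\sigma,\psi)$-flat to depth $d$} if
\begin{equation}\label{flat}
\log\frac{|U|}{|W|}\ \preceq\ \psi+\sigma\log\frac{g2^{-u_i}}{|W\cap Q|}
\end{equation}
for each of its groups $Q$, with host $U$, and each $W\in\cU_d$ that lies in $U$ and
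meets $Q$. Informally, no small set generated by the algorithm holds much of a group.
A restriction shrinks the groups and leaves the hosts unchanged, so it preserves both
parameters and flatness.

\begin{lemma}\label{levels}
After restrictions, there are levels $0,1,2$, integers $d_0\leq d_1\leq d_2\leq D-5$
and numbers $\psi_0,\psi_1,\psi_2\succeq0$ such that, with $\psi_3=0$, the following
hold for $i=0,1,2$.
\begin{enumerate}
\item[(a)] The hosts of level $i$ lie in $\cU_{d_i}$.
\item[(b)] $u_i\geq u_{i-1}$ and $v_i-v_{i-1}=\psi_i+\sigma_i(u_i-u_{i-1})$.
\item[(c)] Level $i$ is $(\sigma_i,0)$-flat to depth $d_2+5$.
\item[(d)] Level $i$ is $(\sigma_{i+1},\psi_{i+1})$-flat to depth $d_i+5$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D_i=5(n_0+1)^{2-i}$ and $d_{-1}=0$. To build level $i$, take a group of level
$i-1$ with host $U$. While the set $Q'$ of its unassigned terms is nonempty, consider
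\[
\Phi_d=\max\big\{\sigma_i\log|W\cap Q'|-\log|W|:
W\in\cU_d,\ W\subseteq U,\ W\cap Q'\neq\emptyset\big\}.
\]
For $d\geq d_{i-1}$ the set $U$ is eligible. The value $\Phi_d$ is nondecreasing in
$d$ and lies in $[-\log N,4\log N]$. Hence some $d=d_{i-1}+aD_i$ with
$1\leq a\leq n_0$ satisfies
\begin{equation}\label{stable}
\Phi_{d+D_i}\leq\Phi_d+\xi\log N .
\end{equation}
Let $W$ attain $\Phi_d$. Make $W\cap Q'$ a new group with host $W$, and record the
triple
\[
\big(d,\ \lfloor\log|W\cap Q'|\rfloor,\ \lfloor\log(|U|/|W|)\rfloor\big).
\]
Do this in every group of level $i-1$. There are $\lesssim1$ possible records, so we
can restrict to the new groups that share one record $(d_i,s,I)$. Put $u_i=\log g-s$
and $v_i=v_{i-1}+I$. These are valid parameters. We have $u_i\geq u_{i-1}$ because a
group is no larger than its parent was when created. Define $\psi_i$ by the equation
in (b).

Let $Q$ be a retained new group with host $W$. Let $W'\subseteq W$ belong to
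$\cU_{d_i+D_i}$ and meet $Q$. By \eqref{stable},
\[
\sigma_i\log|W'\cap Q|-\log|W'|\leq\sigma_i(s+1)-\log|W|+\xi\log N .
\]
So level $i$ is $(\sigma_i,0)$-flat to depth $d_i+D_i$. Our choices ensure
$d_2+5=d_2+D_2\leq d_1+D_1\leq d_0+D_0\leq D$, and this gives (c).

Next let $Q$ be what survives of a group of level $i-1$, with host $U$. It is
contained in the set $Q'$ from which its first retained child was cut. That child
attained $\Phi_{d_i}$. So every $W'\in\cU_{d_i}$ that lies in $U$ and meets $Q$
satisfies
\[
\sigma_i\log|W'\cap Q|-\log|W'|\leq\sigma_i(s+1)-\log|U|+I+1 .
\]
Since $\sigma_is+I=\sigma_i(\log g-u_{i-1})+\psi_i$, level $i-1$ is
$(\sigma_i,\psi_i)$-flat to depth $d_i\geq d_{i-1}+5$. This proves (d) for levels $0$
and $1$. For level $2$, (d) is the same as (c). Finally, some group of level $i-1$
has size $\gtrsim g2^{-u_{i-1}}$. Taking $W'=U$ for that group shows that
$\psi_i\succeq0$.
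\end{proof}

\subsection{Paying for red points}

Let $\lambda$ be a real number, and put $\zeta=\log g-\lambda$. We try to build a
subtree of cost $\lesssim2^\lambda t$. None of our hidden constants will depend on
$\lambda$.

A {\em stage} $(l,n)$, where $0\leq l\leq2$ and $0\leq n\leq4$, assigns a partition
from $\cP_{d_l+n}$ to each group $Q$ of level $l$. Together with the hosts of $Q$ and
its ancestors, this partition forms a frame of depth $d_l+n$. The nonempty
intersections of $Q$ with the cells of this frame are called {\em blocks}. The stage
has {\em parameters} $(u,v)$ if there are at most $2^u$ blocks in all, and their cells
have size at most $N2^{-v}$. Some block has size $\gtrsim g2^{-u}$, so
\begin{equation}\label{count}
\log N\succeq v-u+\log g=v-u+\lambda+\zeta .
\end{equation}
Stage $(l,0)$ uses the partition $\{J\}$ everywhere and has parameters $(u_l,v_l)$.

In a stage we {\em buy} the following sets.
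\begin{itemize}
\item Each group of level $i\leq l$ buys $\Gamma(H)$ for all its pieces $H$ of order
$i$ with $|\Gamma(H)|\leq2^{\lambda-u_i}t$.
\item Each block, with cell $C$, buys $\Gamma(H|C)$ for all its pieces $H$ of order
$l$ with $|\Gamma(H|C)|\leq2^{\lambda-u}t$.
\end{itemize}
For $i<l$, the pieces of order $i$ depend only on the hosts down to level $i$, so the
first rule makes sense. The union of the sets bought by one group or block is a member
of $\cK$. Each surviving term thus determines a sequence of $l+2\leq4$ members of
$\cK$. Padding it with empty sets gives a path in $\cT$ to a leaf for that term. The
internal nodes of all these paths cost $\lesssim2^\lambda t$ in total.

Consider a surviving term $j$ with cell $C$, and a piece $H_l$ of order $l$ in its
frame that has an edge at $j$. Let $H_0\supseteq\cdots\supseteq H_l$ be the chain of
pieces containing it. Call $H_l$ {\em open at $j$} if each of
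$\Gamma(H_0),\ldots,\Gamma(H_l),\Gamma(H_l|C)$ exceeds its threshold above. Let $r_j$
be the largest $r(H)$ among pieces open at $j$, or $0$ if there are none. The leaf for
$j$ costs $\lesssim r_j$.

The stage {\em succeeds} if $r_j\leq2^\lambda t/g$ for at least half of the surviving
terms. In that case their paths form a subtree of cost $\lesssim2^\lambda t$ with
$\gtrsim g$ terms of $S$. Otherwise the stage {\em fails}. We then restrict so that all
surviving terms satisfy
\begin{equation}\label{excess}
r\leq r_j<2r,\qquad\text{where }r=2^{\gamma+\lambda}t/g=2^{\gamma-\zeta}t,
\end{equation}
for a single integer $\gamma\geq0$, the {\em excess} of the stage. Since $r_j\leq t$,
we have $\zeta\geq\gamma\geq0$. We write $\gamma_l$ for the excess of stage $(l,0)$.

\begin{lemma}\label{stage}
Suppose that a stage $(l,n)$ with $n\leq3$ and parameters $(u,v)$ fails with excess
$\gamma$, and that the stages $(i,0)$ with $i<l$ failed earlier. Then there are numbers
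$\rho_i,\tau_i$, for $i\in\{0,\ldots,l,*\}$, with the following properties.
\begin{enumerate}
\item[(a)] $\tau_0\leq0$, $\rho_i\geq\lambda-u_i$ for $i\leq l$, and
$\rho_*\geq\lambda-u$. If $n=0$, then $\rho_*=\rho_l$ and $\tau_*=\tau_l$.
\item[(b)] $\tau_i-\tau_{i+1}\succeq\beta_i(\rho_i-\rho_{i+1}-\gamma_i+\gamma)$ for
$i<l$, and $\tau_l-\tau_*\succeq\beta_{l+1}(\rho_l-\rho_*-\psi_{l+1})$.
\item[(c)] After restrictions, there is a stage $(l,n+1)$ with parameters
\[
u'\doteq u+\tau_*+\zeta-\gamma,\qquad v'\doteq v+\rho_*+\zeta-\gamma .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For each surviving $j$, fix an open piece that attains $r_j$. Let
$H_0(j)\supseteq\cdots\supseteq H_l(j)$ be its chain, and put $H_*(j)=H_l(j)|C$, where
$C$ is the cell of $j$. Restrict so that each
$\rho_i=\lceil\log(|\Gamma(H_i(j))|/t)\rceil$ is independent of $j$.

The {\em $i$-site} of $j$ is the pair formed by its level-$i$ group and $H_i(j)$. For
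$i=*$ we use its block in place of the group, and put $u_*=u$. There are
$\lesssim2^{u_i}$ distinct $i$-sites. In the order $0,\ldots,l,*$, each site of a term
determines the earlier ones.

Let $E$ consist of the edges $(j,z)\in H_l(j)$ with $j\in S'$. Every surviving term has
$\approx r$ such edges. Apply Lemma~\ref{regular} to $E$ with two partitions for each
$i$: by $i$-site, and by the pair ($i$-site, red point). We obtain a regular set
$E'\subseteq E$ with $|E'|\approx gr$. Define $\tau_i$ so that $2^{\tau_i}t$ is the
largest number of red points that the edges of $E'$ at one $i$-site touch. By
regularity, every $i$-site that occurs in $E'$ has $\gtrsim gr2^{-u_i}$ edges of $E'$.
These edges touch $\approx2^{\tau_i}t$ red points, and are spread evenly over them up to
a factor $L$.

\smallskip\noindent{\em Part (a).} All the red points touched lie in $\Gamma(S)$, so
$\tau_0\leq0$. The bounds on $\rho_i$ and $\rho_*$ hold because the pieces are open. If
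$n=0$, then $*$-sites and $l$-sites coincide.

\smallskip\noindent{\em Part (b).} Let $i'$ follow $i$ in the order $0,\ldots,l,*$. Take
a term $j$ that has an edge in $E'$. Let $Q$ be its level-$i$ group, with host $U$, and
put $H=H_i(j)$ and $H'=H_{i'}(j)$. The red points touched by the $i'$-site of $j$ lie in
$\Gamma(H')$, and they are also touched by its $i$-site. They therefore receive
\[
\gtrsim gr2^{-u_i}\,2^{\tau_{i'}-\tau_i}
\]
edges of $E'$ from that $i$-site. These edges belong to $H|Q$, and any one term has
$\lesssim r$ of them. Group the terms dyadically by how many they have. This gives an
integer $1\leq\phi\leq m$, with $\phi\lesssim r$, such that the set $W$ of all terms
with at least $\phi$ edges of $H$ into $\Gamma(H')$ satisfies
\[
|W\cap Q|\gtrsim g2^{-u_i}\,2^{\tau_{i'}-\tau_i}\,r/\phi .
\]
On the other hand $W\subseteq U$, and the first bound in \eqref{degree} gives
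\[
|W|\lesssim|U|\,2^{\rho_{i'}-\rho_i}\,r(H)/\phi .
\]
The set $W$ is a test for a frame of depth $d_l+n$, so $W\in\cU_{d_l+4}$. If level $i$
is $(\sigma,\psi)$-flat to that depth, then \eqref{flat} yields
\[
\rho_i-\rho_{i'}-\log\frac{r(H)}r-\log\frac r\phi\ \preceq\
\psi+\sigma\Big(\tau_i-\tau_{i'}-\log\frac r\phi\Big).
\]
Since $\sigma\geq1$ and $\log(r/\phi)\succeq0$, we may drop both occurrences of
$\log(r/\phi)$.

For $i=l$ we have $r(H)<2r$, and we use Lemma~\ref{levels}(d). For $i<l$, the piece $H$
was also a piece in stage $(i,0)$, with the same chain and the same thresholds. It was
therefore open at $j$ in that stage. By \eqref{excess} for that stage,
$\log(r(H)/r)\leq\gamma_i-\gamma+1$. In this case we use Lemma~\ref{levels}(c).

\smallskip\noindent{\em Part (c).} Let $\bar r\approx r$ be the largest degree of a term
in $E$. Draw $X\in\cX$ at random with $q=\lfloor P/(2\bar r)\rfloor$, so that
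$\pi=q/P\in[1/(4\bar r),1/(2\bar r)]$. Call $j\in S'$ {\em caught} if exactly one of its
edges in $E$ ends in $X$, and that edge is in $E'$. By pairwise independence, a given
edge of $E'$ catches its term with probability at least $\pi-\bar r\pi^2\geq\pi/2$. So
the expected number of caught terms is at least $|E'|\pi/2\gtrsim g$. This number never
exceeds $g$, so with probability $\gtrsim1$ it is $\gtrsim g$.

The expected number of pairs ($*$-site, red point of $X$) that occur in $E'$ is
\[
\lesssim2^u\cdot2^{\tau_*}t\cdot\pi\approx2^{u+\tau_*+\zeta-\gamma}.
\]
By Markov's inequality we can fix an $X$ with $\gtrsim g$ caught terms and
$\lesssim2^{u+\tau_*+\zeta-\gamma}$ such pairs.

In each group of level $l$, restrict to the caught terms with the most common piece
$H_l(j)=H$. Replace the partition of that group by its refinement for $H$ and $X$.
Distinct new blocks give distinct pairs of the kind just counted, which yields $u'$. The
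new cell of a surviving term lies inside its old cell $C$, and consists of neighbors of
one red point in $H|C$. By the second bound in \eqref{degree}, its size is
$\lesssim N2^{-v}r/(2^{\rho_*}t)$. This yields $v'$.
\end{proof}

\subsection{The exponent}

For $l=0,1,2$ in turn, start from stage $(l,0)$ and apply Lemma~\ref{stage} four times,
stopping if some stage succeeds. {\em Assume for now that none does.} For $l=0,1,2$
define
\[
\kappa_l=\sum_{0\leq i<l}\beta_i(u_{i+1}-u_i-\gamma_i),\qquad
c_l=1+\sum_{0\leq i<l}\beta_i,
\]
\[
x_l=\lambda-u_l+\kappa_l,\qquad y_l=\zeta-\kappa_l,\qquad\nu_l=\log N-v_l .
\]
The next lemma says that the hosts must be large for so many stages to fail.

\begin{lemma}\label{hairs}
Fix $l$, and put $\beta=\beta_{l+1}$, $\omega=1-\beta$ and $\psi=\psi_{l+1}$. Let
\[
\theta_0=0,\qquad\theta_1=\omega(y_l-c_l\gamma_l)+\beta\psi,\qquad
\theta_{n+1}=\omega(y_l+\theta_n)+\beta\psi\quad(n\geq1).
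\]
Then for $1\leq n\leq4$,
\[
\nu_l\succeq(n+1)x_l+y_l-\sum_{i<n}\theta_i .
\]
\end{lemma}
\begin{proof}
Consider stage $(l,n)$, with parameters $(u,v)$, and put $h_n=u-u_l$. Thus $h_0=0$. For
$n\leq3$, use Lemma~\ref{stage}(a) to write $\rho_i=\lambda-u_i+f_i$ and
$\rho_*=\lambda-u+e_n$ with $f_i,e_n\geq0$. Adding the inequalities of
Lemma~\ref{stage}(b), and using $\tau_0\leq0$, gives
\begin{align*}
-\tau_*&\succeq\sum_{i<l}\beta_i(u_{i+1}-u_i+f_i-f_{i+1}-\gamma_i+\gamma)
+\beta(h_n+f_l-e_n-\psi)\\
&\geq\kappa_l+(c_l-1)\gamma+\beta(h_n-e_n-\psi).
\end{align*}
The second line holds because $\beta_0\leq\cdots\leq\beta_{l+1}$, so that every $f_i$
has a nonnegative coefficient. When $n=0$ we have $\tau_l-\tau_*=0=\beta(f_l-e_0)$, and
so the same bound holds without $\psi$.

Put $\vartheta_0=0$ and $\vartheta_n=\omega h_n+\beta\psi$ for $n\geq1$. In both cases we
have shown that
\[
h_n+\tau_*\preceq\vartheta_n-\kappa_l-(c_l-1)\gamma+\beta e_n .
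\]
Lemma~\ref{stage}(c) now gives
\begin{align}
h_{n+1}&\preceq y_l+\vartheta_n-c_l\gamma+\beta e_n,\label{hstep}\\
(v'-u')-(v-u)\doteq\rho_*-\tau_*&\succeq x_l-\vartheta_n+\omega e_n .\label{cstep}
\end{align}

It remains to eliminate the $e_n$. Let $\chi_0=0$ and
$\chi_{n+1}=\omega\chi_n+\omega\beta e_n\geq0$. In \eqref{hstep} we have $\gamma=\gamma_l$
for $n=0$, and $\gamma\geq0$ always. So induction gives
$\vartheta_n\preceq\theta_n+\chi_n$. Summing the recurrence for $\chi$ gives
$\chi_n+\beta\sum_{i<n}\chi_i=\omega\beta\sum_{i<n}e_i$, and hence
$\sum_{i<n}\chi_i\leq\omega\sum_{i<n}e_i$. Summing \eqref{cstep}, we find that the
parameters of stage $(l,n)$ satisfy
\[
v-u\succeq v_l-u_l+nx_l-\sum_{i<n}\theta_i .
\]
Substitute this into \eqref{count}, and use $\lambda+\zeta-u_l=x_l+y_l$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{structure}]
We keep the assumption that no stage succeeds, and derive an upper bound on $\lambda$.
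Write $F_l=3x_l+0.52y_l$. For $l=0,1$, put $\Delta=u_{l+1}-u_l\geq0$. The definitions and
Lemma~\ref{levels}(b) give
\[
\nu_l=\nu_{l+1}+\psi_{l+1}+\sigma_{l+1}\Delta,\qquad
F_{l+1}=F_l-3\Delta+2.48\beta_l(\Delta-\gamma_l).
\]
In both cases $\sigma_{l+1}+2.48\beta_l\geq3$, since
\[
\sigma_1+2.48\beta_0>2.298+0.703,\qquad\sigma_2+2.48\beta_1>1.923+1.078 .
\]
Therefore
\begin{equation}\label{lift}
\nu_{l+1}\succeq F_{l+1}\quad\Longrightarrow\quad
\nu_l\succeq F_l+\psi_{l+1}-2.48\beta_l\gamma_l .
\end{equation}

\smallskip\noindent{\em Level 2.} Lemma~\ref{hairs} with $n=2$, $\omega=0.48$ and
$\psi_3=0$ gives $\nu_2\succeq F_2$.

\smallskip\noindent{\em Level 1.} We have $2.48\beta_1<1.08$ and
$0.48c_1=0.48\cdot\frac{86}{67}>0.61$. So \eqref{lift}, and Lemma~\ref{hairs} with $n=2$,
give respectively
\[
\nu_1\succeq F_1+\psi_2-1.08\gamma_1,\qquad
\nu_1\succeq F_1-0.52\psi_2+0.61\gamma_1 .
\]
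Add $0.52$ times the first inequality to the second. Since $0.52\cdot1.08<0.61$, we get
$\nu_1\succeq F_1$.

\smallskip\noindent{\em Level 0.} Here $\omega=0.565$ and $c_0=1$, and the recurrence of
Lemma~\ref{hairs} has the solution
\[
\theta_i=(\omega+\cdots+\omega^i)y_0-\omega^i\gamma_0+(1-\omega^i)\psi_1 .
\]
We have $\omega^2=0.319225$ and $\omega^3=0.180362125$. Since $y_0=\zeta\geq0$,
$\gamma_0\geq0$ and $\psi_1\succeq0$, we may round the coefficients of these three
quantities down. Then \eqref{lift}, and Lemma~\ref{hairs} with $n=3$ and $n=4$, give
\begin{align*}
\nu_0&\succeq3x_0+0.520\,y_0-0.71\,\gamma_0+\psi_1,\\
\nu_0&\succeq4x_0-0.450\,y_0+0.88\,\gamma_0-1.116\,\psi_1,\\
\nu_0&\succeq5x_0-1.514\,y_0+1.06\,\gamma_0-1.936\,\psi_1 .
\end{align*}
Adding these with weights $32$, $20$ and $5$, we obtain
\[
57\nu_0\succeq201x_0+0.07y_0+0.18\gamma_0\geq201x_0 .
\]
Since $201/57=67/19=\sigma_0$, this says that $\log N-v_0\succeq\sigma_0(\lambda-u_0)$.
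Lemma~\ref{levels}(b) also gives $v_0\succeq\sigma_0u_0$. Hence
\[
\lambda\leq\tfrac{19}{67}\log N+C_1\xi\log N+C_2\log\log m,
\]
where $C_1$ is absolute and $C_2$ depends only on $\xi$.

Now $19/67<0.2836$. Fix $\xi$ so that $C_1\xi\leq0.0004$, and take
$\lambda=0.284\log N+(C_2+1)\log\log m$. The last inequality is then false, so some stage
succeeds. That stage provides a subtree of cost $\lesssim2^\lambda t\lesssim N^{0.284}t$
with $\gtrsim g$ terms of $S$.
\end{proof}

\section{Directions for future work}
Three questions remain. First, the right exponent for red-blue cover lies, conditionally,
between $1/4$ and $0.284$. More levels could be added to our construction, but each
contributes a loss $\gamma_i-\gamma$ in Lemma~\ref{stage}(b). We do not know whether this
loss can be avoided. Second, the depth $D$ makes the algorithm impractical, and it would be
useful to obtain a similar exponent from a much smaller family of tests. Finally, we treat
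the terms of a $k$-DNF as arbitrary sets. For $k\geq2$, their product structure might
permit a better factor than the general covering problem does.

\end{document}
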